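# WHICH MOMENT SHOULD ADAPTIVE MOMENT ESTIMATION TRACK?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adam divides its update by the square root of a second moment of the gradient. *Generalized adaptive moment estimation* (Game) divides by the $p$th power of a $q$th absolute moment, and its experiments favoured $(p,q)=(1/2,1)$. We determine how $(p,q)$, with $pq\le1$, affects the worst-case rate on smooth nonconvex problems of arbitrary dimension whose gradient noise has a bounded $r$th moment in each coordinate, $1<r\le2$. The moment is tracked by a moving average, and the momentum and damping constants are fixed. A constant step size and an averaging window no longer than the horizon $T$ are tuned. We find the exact rate exponent for every $(p,q,r)$. For $r<2$, the method attains the rate $T^{-(r-1)/(3r-2)}$ of clipped SGD if and only if $r-1\le q\le r$ and $pq\ge1-r/2$. Hence the first absolute moment is the only one that attains this rate for every $r$, and $p=1/2$ is the smallest power with which it does. For $r<2$, the running maximum of AMSGrad and Game rules out this rate for every pair. With vanishing damping, $q\ge1$ and $r<2$, the unique best pair is $(1/r-1/2,\,r)$.

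## 1 INTRODUCTION

AdaGrad (Duchi et al. (2011)), RMSProp (Tieleman & Hinton (2012)) and Adam (Kingma & Ba (2015)) all scale each coordinate by a statistic of its squared gradients. Other choices were considered early. Kingma and Ba discussed general powers on the way to AdaMax. Reddi et al. (2018) added a running maximum, which gave AMSGrad, and Chen & Gu (2018) replaced its square root by a power $p$, which gave PAdam. The Game paper (Game (2018)) also freed the order $q$ of the moment and reported that $(p,q)=(1/2,1)$ worked best among the values tried. Its analysis assumes bounded stochastic gradients, and its nonconvex rate depends on the two parameters only through $pq$. It therefore cannot tell whether one moment is better than another.

The question becomes sharper under heavy-tailed noise, which has been observed in neural network training (Şimşekli et al. (2019); Zhang et al. (2020)). If the noise has a bounded $r$th moment, clipped SGD reduces the gradient norm at the rate $T^{-e^\star}$, where

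$$e^\star=\frac{r-1}{3r-2}.$$

This exponent is minimax optimal in the Euclidean formulation of the problem (Zhang et al. (2020)), and normalized methods attain it too (Hübler et al. (2025); Liu & Zhou (2025)). Zhang et al. also proposed ACClip, which sets an explicit clipping threshold from a running low-order moment. Their rates are proved for prescribed thresholds.

Adaptive methods without clipping have been analyzed more recently. Liu (2026) proves convergence of AdaGrad for $r>4/3$. Pang (2026) treats a vector form of Adam, and Kim & Fan (2026) compare shared and coordinatewise damping. The closest work, arXiv:2612.33258, obtains sharp rates for Adam with a phase transition at $r=6/5$. The thresholds $4/3$ and $6/5$ reappear below as special cases, and we do not claim them as new. These works concern the second moment.

Table 1: Tuned exponents $e$ in the rate $T^{-e}$, for $1<r<2$, in the setting of Sections 2 and 3

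| Method | $(p,q)$ | Fixed damping | Vanishing damping |
|---|---|---|---|
| Adam, RMSProp | $(\frac12,2)$ | $\frac{(5r-6)_+}{\max\{4r,\,16(r-1)\}}$ | $\frac{(3r-4)_+}{4r}$ |
| Game's pair, no maximum | $(\frac12,1)$ | $e^\star$ | $\frac34e^\star$ if $r\le\frac32$ |
| Matched pair | $(\frac1r-\frac12,r)$ | $e^\star$ | $\frac{(r-1)(r+2)}{4r^2}$ |
| With a running maximum | any | at most $\frac{r-1}{2r}$ | at most $\frac{r-1}{2r}$ |

This paper has two contributions. The first is a pair of upper and lower bounds for the family $pq\le1$, with any fixed momentum and one stochastic gradient per step. With fixed damping, they determine the tuned rate up to logarithms for every $(p,q,r)$. The lower bound covers every constant step size and every averaging window up to $T$, and it uses problems of large dimension.

The second is an answer to the question in the title. With fixed damping and $r<2$, the exponent $e^\star$ is attained exactly when

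$$r-1\le q\le r\qquad\text{and}\qquad pq\ge1-r/2 .$$

The intervals $[r-1,r]$ have only the point $q=1$ in common. The pairs that attain $e^\star$ for all $r$ thus form the segment $q=1$, $1/2\le p\le1$. Its endpoint $(1/2,1)$ is the pair found by experiment for Game. Table 1 lists further consequences.

## 2 PROBLEM SETUP

Vectors are bold, and powers and quotients of vectors act coordinatewise. We write $z_+=\max\{z,0\}$, and $\mathbb E_t$ for expectation given everything before the $t$th gradient is drawn. Fix $r\in(1,2]$.

**Assumption 1.** *The function $f:\mathbb R^d\to\mathbb R$ has a gradient that is 1-Lipschitz in the Euclidean norm, and $f(\boldsymbol x_1)-\inf f\le d$. The stochastic gradients $\boldsymbol g_t=\nabla f(\boldsymbol x_t)+\boldsymbol\xi_t$ satisfy $\mathbb E_t\boldsymbol\xi_t=0$ and $\mathbb E_t|\xi_{t,i}|^r\le1$ for every $i$.*

The noise and the initial gap are measured per parameter, as suits a coordinatewise method. Other constants can be absorbed by rescaling $\boldsymbol x$ and $f$. We measure the error per parameter as well:

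$$\mathcal E_T=\sup\ \frac1{dT}\sum_{t=1}^T\mathbb E\|\nabla f(\boldsymbol x_t)\|_1. \tag{1}$$

The supremum is over all dimensions $d$ and all problems satisfying Assumption 1.

## 3 ADAPTIVE ESTIMATION OF THE $q$TH MOMENT

Fix $p,q>0$ with $\kappa:=pq\le1$, and fix $\beta_1\in[0,1)$. Starting from $\boldsymbol m_0=\boldsymbol v_0=0$, the method is

$$
\begin{aligned}
\boldsymbol m_t&=\beta_1\boldsymbol m_{t-1}+(1-\beta_1)\boldsymbol g_t,\\
\boldsymbol v_t&=\beta_2\boldsymbol v_{t-1}+(1-\beta_2)|\boldsymbol g_t|^q,\\
\boldsymbol x_{t+1}&=\boldsymbol x_t-\alpha\,\boldsymbol m_t/(\boldsymbol v_t+\varepsilon^q)^p .
\end{aligned}\tag{2}
$$

This is Game with its maximum removed and a damping constant added. Like Game, it stores two vectors and has no bias correction. We call $N=1/(1-\beta_2)$ the *window* and consider two regimes.

- **Fixed damping:** $\varepsilon>0$ does not depend on $T$.
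- **Vanishing damping:** $\varepsilon=1/T$. In this regime we always assume $q\ge1$.

We exclude damping that grows with $T$. With $\beta_2=0$ and $\kappa=1$, such damping is an explicit soft clipping threshold, whatever the value of $q$.

Let $\mathcal E_T^*$ be the infimum of $\mathcal E_T$ over $\alpha>0$ and $1\le N\le T$. The method has *tuned exponent* $e$ if $\min\{1,\mathcal E_T^*\}=T^{-e+o(1)}$. The phrases "at most $e$" and "at least $e$" refer to the corresponding one-sided bounds. Positive constants $c,C$ depend only on $p,q,r,\beta_1$ and, with fixed damping, on $\varepsilon$.

Our bounds involve three exponents. Put

$$s=\min\{q,r\},\qquad a=1-\frac1r,\qquad U=\kappa\Big(\frac1r-\frac1q\Big)_+,$$

and define $W$ and $Q$ by

$$
\begin{aligned}
&\text{fixed damping:}&&W=\Big(\frac{2-r}{2s}-U\Big)_+,&&Q=2\min\Big\{1,\frac{r-1}{s}\Big\},\\
&\text{vanishing damping:}&&W=\Big(\frac{1-\kappa}{r}+p-\frac12\Big)_+,&&Q=(2-\kappa)a .
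\end{aligned}
$$

The squared error is governed by

$$B(Q)=N^U\Big(\frac1{\alpha T}+\alpha N^{2W}+N^{-Q}\Big). \tag{3}$$

Informally, the three terms come from the initial gap, the variance of the steps and the correlation between numerator and denominator. The factor $N^U$ appears when $q>r$, because rare spikes then dominate the tracked moment and slow the method down. When $q<r-1$, the denominator reacts too strongly to noise of ordinary size, which caps $Q$. When $\kappa<1-r/2$, a spike $g$ causes a step of order $|g|^{1-\kappa}$, whose variance can be infinite.

## 4 CONVERGENCE ANALYSIS

### 4.1 UPPER BOUND

We work with one coordinate and omit its index. Let $u_t$ be that coordinate of $\nabla f(\boldsymbol x_t)$. Define

$$\rho_t^q=N(v_t+\varepsilon^q),\qquad b_t^q=\rho_t^q-|g_t|^q,\qquad y_t=\frac{|g_t|^q}{\rho_t^q},\qquad h_t=\frac{g_t}{\rho_t^\kappa},\qquad z_t=\frac{m_t}{\rho_t^\kappa}.$$

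With $\gamma=\alpha N^p$, the update is $x_{t+1}=x_t-\gamma z_t$. The quantity $b_t$ is known before $g_t$ is drawn, and

$$\rho_t^q=\rho_0^q+\sum_{j\le t}\beta_2^{t-j}|g_j|^q,\qquad \beta_2\rho_{t-1}^q\le b_t^q\le\rho_{t-1}^q,\qquad b_t\ge\rho_0=\varepsilon N^{1/q}. \tag{4}$$

Put $M=N^{1/s}$, so that $M^\kappa=N^{p+U}$. Put $S=M$ with fixed damping and $S=N^{1/r}$ with vanishing damping. In both regimes,

$$\Gamma:=\max\{S^{2-2\kappa-r},N^{-2p}\}=N^{2W-2p},\qquad B(Q)=M^\kappa\Big(\frac1{\gamma T}+\gamma\Gamma+N^{-Q-p}\Big). \tag{5}$$

Let $\langle\cdot\rangle=\frac1{dT}\sum_{t,i}\mathbb E[\cdot]$, and set

$$D_t=\frac{u_t^2}{(b_t+|u_t|+M)^\kappa},\qquad X=M^\kappa\langle D\rangle,\qquad \ell=1+\frac NT\log T.$$

Finally, let $Q'=Q$ with fixed damping and $Q'=\min\{Q,1-p\}$ with vanishing damping.

In this subsection we assume $\kappa\ge1-r/2$ and $N_0\le N\le T$. The constant $N_0\ge2$ is chosen so that $\beta_1\beta_2^{-p}\le\theta:=(1+\beta_1)/2$ for $N\ge N_0$.

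**Lemma 1.** *Under Assumption 1,*

$$\langle|u|\rangle^2\le CX(1+X),\qquad N\langle y\rangle\le C(\ell+X),\qquad \langle h^2\rangle\le C\Gamma(\ell+X).$$

*Proof.* See Appendix A. □

**Lemma 2.** *Under Assumption 1, $X$ is finite, $\langle z^2\rangle\le C\langle h^2\rangle$, and*

$$\langle uz\rangle\ge c\langle D\rangle-C\gamma\langle h^2\rangle-CN^{-Q'-p}(\ell+X).$$

*Proof.* See Appendix B. □

**Theorem 1** (upper bound). *Let $\kappa\ge1-r/2$ and $N_0\le N\le T$. If $B(Q')\le c$, then $\mathcal E_T\le C\ell\sqrt{B(Q')}$.*

*Proof.* Summing the smoothness inequality over $t$ gives $\langle uz\rangle\le1/(\gamma T)+\gamma\langle z^2\rangle/2$. By the two lemmas and (5),

$$X\le CB(Q')(\ell+X).$$

For small $c$, this yields $X\le C\ell B(Q')$. The first inequality of Lemma 1 gives the result. □

**Remark 1.** *With vanishing damping, $Q'=Q$ whenever $q\ge r$, since then $Q+p\le\kappa+2a(1-\kappa)\le1$.*

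### 4.2 LOWER BOUNDS

**Theorem 2** (lower bound). *For all $T\ge8$, $\alpha>0$ and $1\le N\le T$,*

$$\mathcal E_T\ge c(\log T)^{-C}\min\{1,\sqrt{B(Q)}\}.$$

*If $\kappa<1-r/2$, then $\mathcal E_T\ge c(\log T)^{-C}$.*

*Proof.* See Appendix C. □

The hard problems have two blocks of coordinates. Noise in the first block raises the objective. Noise in the second inflates the denominator, so that the method descends slowly along a long slope. In all these problems, the law of the stochastic gradient depends only on the current point.

The construction also applies to running maxima. AMSGrad and PAdam use $\hat v_t=\max\{\hat v_{t-1},v_t\}$, while Game uses $\hat v_t=\max\{\hat v_{t-1},\,\beta_2\hat v_{t-1}+(1-\beta_2)|g_t|^q\}$. In both cases $\hat v_0=0$.

**Theorem 3** (running maximum). *Replace $\boldsymbol v_t$ in the last line of (2) by either version of $\hat{\boldsymbol v}_t$. For all $T\ge8$, $\alpha>0$, $\beta_2\in[0,1)$ and $\varepsilon>0$,*

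$$\mathcal E_T\ge c(\log T)^{-C}\,T^{-(r-1)/(2r)},$$

*with constants that do not depend on $\varepsilon$.*

*Proof.* See Appendix D. □

For $r<2$, the exponent $(r-1)/(2r)$ is strictly smaller than $e^\star$.

## 5 COMPARISON OF PARAMETER CHOICES

**Theorem 4** (tuned exponent). *If $\kappa<1-r/2$, method (2) has tuned exponent $0$. Otherwise its tuned exponent is at least $e(Q')$ and at most $e(Q)$, where*

$$e(Q)=\frac{(Q-U)_+}{\max\{2,\ 4(W+Q)\}}. \tag{6}$$

*The two bounds agree for all $(p,q)$ with fixed damping. With vanishing damping they agree whenever $Q+p\le1$, in particular for $q\ge r$.*

*Proof.* The first claim is part of Theorem 2. For the second, note that

$$\min_\alpha B(Q)=2N^{U+W}T^{-1/2}+N^{U-Q}.$$

If $Q\le U$, this is at least $1$. Otherwise the first term is nondecreasing in $N$ and the second is decreasing. Up to a constant factor, the minimum over $[1,T]$ is attained at $N=T^\nu$ with $\nu=\min\{1,1/(2W+2Q)\}$, and it has order $T^{-2e(Q)}$. The same computation applies to $Q'$. Now use Theorems 1 and 2. □

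**Corollary 1** (the first moment). *Consider method (2) with fixed damping.*

1. *If $r-1\le q\le r$ and $pq\ge1-r/2$, then $\alpha=T^{-r/(3r-2)}$ and $1-\beta_2=T^{-q/(3r-2)}$ give $\mathcal E_T=O(T^{-e^\star})$.*
2. *If $r<2$, every other pair has tuned exponent strictly below $e^\star$.*
3. *A pair has tuned exponent $e^\star$ for all $r\in(1,2]$ if and only if $q=1$ and $1/2\le p\le1$.*

*Proof.* In part 1 we have $U=0$, $W=(2-r)/(2q)$ and $Q=2(r-1)/q$. Each term of (3) equals $T^{-2e^\star}$. Also $\ell=O(1)$, because $q<3r-2$. Theorem 1 applies.

For part 2 we may assume $\kappa\ge1-r/2$ and $Q>U$. Then

$$e(Q)\le\frac14\Big(1+\frac{U+W}{Q-U}\Big)^{-1},\qquad e^\star=\frac14\Big(1+\frac{2-r}{4(r-1)}\Big)^{-1}. \tag{7}$$

We have $U+W\ge(2-r)/(2s)>0$ and $Q-U\le2(r-1)/s$. The last inequality is strict if $q>r$ or $q<r-1$.

Part 3 follows by intersecting the conditions of part 1 over $r$. □

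The constants in Corollary 1 depend on $\varepsilon$. The next result shows which conclusions survive when damping is negligible.

**Corollary 2** (vanishing damping). *Consider method (2) with $\varepsilon=1/T$ and $q\ge1$.*

1. *For $r<2$, the largest tuned exponent is $(r-1)(r+2)/(4r^2)$. Only $(p,q)=(1/r-1/2,\,r)$ attains it.*
2. *A polynomial rate for every $r\in(1,2]$ requires $q=1$ and $p\ge1/2$.*
3. *The pair $(1/2,1)$ has a polynomial rate for every $r\in(1,2]$. For $r\le3/2$, its tuned exponent is $\frac34e^\star$.*

*Proof.* A positive exponent requires $\kappa\ge1-r/2$ and $Q>U$. In that case the inequality in (7) holds, and

$$U+W\ge\frac1r-\frac12+\kappa\Big(\frac1q-\frac1r\Big)_+,\qquad Q-U\le\Big(1+\frac r2\Big)a-U .$$

The ratio $(U+W)/(Q-U)$ is therefore smallest exactly at $q=r$, $\kappa=1-r/2$. There $Q'=Q$ and $W+Q=r/2$, so the inequality in (7) is an equality and (6) gives the stated value.

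For part 2, let $r\downarrow1$. If $q>1$, then $Q-U\to-\kappa(1-1/q)<0$. If $q=1$ and $p<1/2$, then eventually $\kappa<1-r/2$.

For part 3, substitute $U=0$, $W=1/(2r)$, $Q=3a/2$ and $Q'=\min\{3a/2,1/2\}$ in Theorem 4. □

The entries for Adam in Table 1 follow from (6) with $U=1/r-1/2$ and $W=0$. Here $Q=2a$ with fixed damping and $Q=a$ with vanishing damping.

## 6 CONCLUSIONS AND FUTURE WORKS

Under heavy-tailed noise, the order of the tracked moment changes the rate by a power of $T$. With fixed damping, the first absolute moment is the only order for which method (2) matches the rate of clipped SGD at every $r$. This supports Game's choice of exponents, provided that its running maximum is removed.

Several questions remain. With vanishing damping, our bounds do not match when $Q+p>1$, which can happen only for $q<r$, and we have not treated $q<1$. The tuning uses knowledge of $r$ and $T$. The lower bounds do not cover step-size schedules, momentum tending to one with $T$, or a fixed small dimension. Finally, our results concern optimization error and make no claim about validation performance.

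## REFERENCES

- J. Chen and Q. Gu. Closing the generalization gap of adaptive gradient methods in training deep neural networks. arXiv:1806.06763, 2018.
- A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- Game. Generalized adaptive moment estimation. Manuscript, 2018.
- The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258, 2026.
- F. Hübler, I. Fatkhullin, and N. He. From gradient clipping to normalization for heavy tailed SGD. *AISTATS*, 2025.
- J. Kim and C. Fan. Coordinatewise epsilon for Adam under heavy-tailed noise. arXiv:2611.09596, 2026.
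- D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694, 2026.
- Z. Liu and Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. *ICLR*, 2025.
- Y. Pang. The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383, 2026.
- S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- U. Şimşekli, L. Sagun, and M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*, 2019.
- T. Tieleman and G. Hinton. Lecture 6.5: RMSProp. Coursera, 2012.
- R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.
- J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. J. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

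# APPENDIX

## A PROOF OF LEMMA 1

Predictable denominators and logarithmic telescoping are standard tools for $q=2$ (Ward et al. (2019); Défossez et al. (2022)). We use both here and in Appendix B, along with the inequality $1-(1-x)^k\le\max\{1,k\}\,x$ for $x\in[0,1]$ and $k>0$.

**First inequality.** Let $w_0=M$ and

$$w_t^q=\beta_2w_{t-1}^q+|u_t|^q+|\xi_t|^q+M^q/N.$$

Then $w_t\ge M$, and (4) gives $\rho_t+|u_t|+M\le Cw_t$. With $\lambda=\beta_2^{1/q}$,

$$N(w_t-\lambda w_{t-1})\le Cw_t\Big[N\Big(\frac{|u_t|}{w_t}\Big)^q+N\Big(\frac{|\xi_t|}{w_t}\Big)^q+\Big(\frac M{w_t}\Big)^q\Big].$$

For $x\in[0,1]$, $k\in\{r,2\}$ and $\delta>0$, we have $Nx^q\le\delta+C_\delta(Mx)^k$. If $q\ge k$, this follows from $x^q\le x^k$ and $N\le M^k$. If $q<k$, it follows from $N\le M^q$ and Young's inequality. Similarly, $(M/w_t)^q\le\delta+C_\delta M/w_t$.

Use $k=2$ for $u_t$ and $k=r$ for $\xi_t$. Since $w_t\ge M$, we get

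$$N(w_t-\lambda w_{t-1})\le C\delta w_t+C_\delta\big(M^2u_t^2/w_t+M|\xi_t|^r+M\big).$$

The left sides sum to at least $c\sum_tw_t-TM$, because $N(1-\lambda)\ge c$ and $N\le T$. Also $u_t^2/w_t\le CM^{\kappa-1}D_t$. Choosing $\delta$ small gives

$$\langle u^2/w\rangle\le CX/M,\qquad \langle w\rangle\le CM(1+X). \tag{8}$$

The first inequality follows by Cauchy–Schwarz.

**Second inequality.** By (4),

$$y_t\le-\log(1-y_t)\le q\log(\rho_t/\rho_{t-1})+2/N.$$

Sum over $t$, use $\rho_T\le C\sum_tw_t$, and apply Jensen's inequality with (8):

$$\langle y\rangle\le\frac2N+\frac qT\log\frac{CTM(1+X)}{\rho_0}.$$

The claim follows from $M/\rho_0\le CT^C$ and $N\le T$.

**Third inequality.** It suffices to prove the pathwise bound

$$h^2\le C\Gamma\,(1+|\xi|^r+Ny+M^\kappa D). \tag{9}$$

Let $c_*=\min\{1,\varepsilon\}$ with fixed damping and $c_*=1$ with vanishing damping.

Suppose first that $\rho\ge c_*S$. Then $h^2\le C\varphi(|g|)$, where $\varphi(x)=x^2/(x+b+S)^{2\kappa}$. This function is nondecreasing and satisfies $\varphi(2x)\le4\varphi(x)$, so $h^2\le C\varphi(|\xi|)+C\varphi(|u|)$. Since $2-2\kappa\le r$,

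$$\varphi(x)\le x^r(x+S)^{2-r-2\kappa}\le\Gamma x^r.$$

This bounds $\varphi(|\xi|)$. If $b+|u|\le M$, it also gives $\varphi(|u|)\le\Gamma(1+u^2)\le\Gamma(1+2M^\kappa D)$. If $b+|u|>M$, then $\varphi(|u|)\le2M^{-\kappa}D\le2\Gamma M^\kappa D$, because $M^{-2\kappa}\le N^{-2p}\le\Gamma$.

Suppose next that $\rho<c_*S$. This cannot happen with fixed damping and $q\le r$, so $S=N^{1/r}$. Hence $K=\max\{1,|g|^r,Ny\}$ lies in $[1,N]$, and

$$h^2=|g|^{2-2\kappa}y^{2p}\le N^{-2p}K^{(2-2\kappa)/r+2p}\le\Gamma K .$$

Both $|g|$ and $b$ are at most $M$. Therefore $|g|\le|\xi|+\min\{|u|,M\}$ and $\min\{|u|,M\}^2\le3M^\kappa D$. This proves (9). □

## B PROOF OF LEMMA 2

**Expanding the momentum.** We have $z_t=\sum_{j\le t}\omega_{j,t}h_j$, where by (4)

$$\omega_{j,t}=(1-\beta_1)\beta_1^{t-j}(\rho_j/\rho_t)^\kappa\le\theta^{t-j}.$$

Thus $\langle z^2\rangle\le C\langle h^2\rangle$. Since $h_t^2\le|g_t|^{2-2\kappa}\le C(1+u_t^2+|\xi_t|^r)$, induction shows that all iterates and true gradients are square integrable. In particular, $X<\infty$.

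Smoothness gives $\|\boldsymbol u_t-\boldsymbol u_j\|_2\le\gamma\sum_{k=j}^{t-1}\|\boldsymbol z_k\|_2$. By Cauchy–Schwarz,

$$\frac1{dT}\sum_i\sum_{j\le t\le T}\theta^{t-j}\,\mathbb E\big[|h_{j,i}|\,|u_{t,i}-u_{j,i}|\big]\le C\gamma\langle h^2\rangle. \tag{10}$$

Let $\Omega_t=\sum_{k=t}^T\omega_{t,k}$, which lies in $[1-\beta_1,C]$. Then

$$\langle uz\rangle\ge\langle uh\Omega\rangle-C\gamma\langle h^2\rangle. \tag{11}$$

By (4), $\prod_{j=t+1}^k(1-y_j)^p\le(\rho_t/\rho_k)^\kappa\le\beta_2^{-p(k-t)}$. The deterministic number $\Omega_t^0=1-\beta_1^{T-t+1}\ge1-\beta_1$ therefore satisfies

$$|\Omega_t-\Omega_t^0|\le\frac CN+C\sum_{t<k\le T}\beta_1^{k-t}y_k. \tag{12}$$

We now fix $t$, omit it from the notation, and let $G\ge4$ be a large constant.

**Large gradients: $|u|\ge G$.** The function $\phi(x)=x(b^q+x^q)^{-p}$ is nondecreasing, and $\phi(x)/x$ is nonincreasing. With conditional probability at least $1/2$, we have $|\xi|\le|u|/2$ and hence $uh\ge|u|\phi(|u|)/2$. If $uh<0$, then $|\xi|\ge\max\{|u|,|g|\}$, so $|h|\le\phi(|u|)\,|\xi|/|u|$. Thus

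$$\mathbb E_t[uh\Omega]\ge|u|\phi(|u|)\Big(\frac{1-\beta_1}4-\frac CG\Big)\ge cD. \tag{13}$$

**Small gradients: $|u|<G$.** Now $\mathbb E_t|g|^r\le C$. Define

$$Y=\frac1N+y_t+\sum_{t<k\le T}\beta_1^{k-t}y_k\mathbf 1\{|u_k-u_t|\le1\},\qquad Z=\mathbb E_tY,\qquad\delta=\mathbb E_t[|g|Y].$$

We have $1/N\le Y\le C$, so Hölder's inequality gives $\delta\le CZ^a$. Lemma 1 gives $N\langle Z\rangle\le C(\ell+X)$.

Each term of (12) omitted from $Y$ has $y_k\le|u_k-u_t|$. These terms change $uh\Omega$ by at most

$$\Sigma=CG|h|\sum_{t<k\le T}\beta_1^{k-t}|u_k-u_t|,$$

and $\langle\Sigma\rangle\le C\gamma\langle h^2\rangle$ by (10). Using $h=gb^{-\kappa}(1-y)^p$ and $\mathbb E_tg=u$, we obtain

$$\mathbb E_t[uh\Omega+\Sigma]\ge\frac{(1-\beta_1)u^2-C|u|\delta}{b^\kappa}\ge cD-\frac{C\delta^2}{b^\kappa}. \tag{14}$$

We claim that

$$\mathbb E_t[uh\Omega+\Sigma]\ge cD-CN^{-Q'-p}\cdot NZ. \tag{15}$$

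Averaging (13) and (15) and using (11) then proves the lemma. There are three cases, and in each we use $NZ\ge1$.

*Fixed damping, $q\ge r$.* Here $b^\kappa\ge cN^p$ and $Q=2a\le1$. Thus $\delta^2\le CZ^Q\le CN^{-Q}\cdot NZ$, and (14) gives (15).

*Fixed damping, $q<r$.* Here $y_k\le\min\{1,C|g_k|^q/N\}$. The event $|u_k-u_t|\le1$ is known before $g_k$ is drawn, and on it $\mathbb E_ky_k\le C/N$. Also $Q/2\le1$ and $1+qQ/2\le r$, so

$$\mathbb E_t[|g|y_t]\le CN^{-Q/2}\,\mathbb E_t|g|^{1+qQ/2}\le CN^{-Q/2}.$$

Hence $\delta\le CN^{-Q/2}$. Since $b^\kappa\ge cN^p$, (15) follows.

*Vanishing damping.* Since $Q'+p=\min\{Q+p,1\}$ and $Z\le C$, it suffices to prove (15) with the error term $CZ^{Q+p}$.

If $|u|\ge C_1Z^a$ for a large constant $C_1$, the first inequality in (14) gives the bound with no error term. If $b\ge Z^{a-1/q}$, the second gives the error $CZ^{Q+p}$.

Suppose that neither condition holds. On $\{|g|\le b\}$ we have $|h|\le(2b)^{1-\kappa}y^{1/q}$. The event $\{|g|>b\}$ has conditional probability at most $2Z$, and $|h|\le|g|^{1-\kappa}$. Jensen's and Hölder's inequalities, with $q\ge1$, give

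$$\mathbb E_t|h|\le Cb^{1-\kappa}Z^{1/q}+CZ^{1-(1-\kappa)/r}\le CZ^{(1-\kappa)a+p}.$$

Therefore $\mathbb E_t|uh\Omega|\le CZ^{Q+p}$. Finally, $D\le u^2N^{-p}\le CZ^{2a+p}\le CZ^{Q+p}$. This proves (15). □

## C PROOF OF THEOREM 2

Put $\Lambda=1+\log T$. The symbol $\gtrsim$ hides constants and powers of $\Lambda$. We use $d=2n$ variables $(\boldsymbol x',\boldsymbol x'')\in\mathbb R^n\times\mathbb R^n$, started at zero, with block averages $\bar x'$ and $\bar x''$. Everything else is fixed while $n\to\infty$, and "with high probability" refers to this limit.

### C.1 TURNING HEIGHT INTO A SLOPE

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $H\ge1$ and $0<\eta\le1/(2\Lambda)$. Let $F$ be a $C^2$ function with $F(0)=0$ such that $nF$ has a 1-Lipschitz gradient and $n\|\nabla F\|_2^2\le2H$ on $\{F\le H\}$. Define

$$f=c_0\,nH\,\chi\big(F(\boldsymbol x')/H\big)\big(1+\sin(\eta\bar x''/H)\big). \tag{16}$$

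Then $f\ge0=f(0)$. The first diagonal block, the off-diagonal block and the second diagonal block of the Hessian have norms at most $Cc_0$, $Cc_0\eta/\sqrt H$ and $c_0\eta^2/H$. For a small absolute constant $c_0$, the function therefore satisfies Assumption 1. So does the variant with $H=1$ and $\chi$ replaced by $1$.

All coordinates of $\boldsymbol x''$ have the same partial derivative $u=c_0\eta\chi\cos(\eta\bar x''/H)$. Independently for each such coordinate and each round, draw $K$ uniformly from $\{1,\dots,T\}$ and set

$$A=\frac12\Big(\frac T{\Lambda K}\Big)^{1/r}.$$

Return $g=\pm A$ with probabilities $(1\pm u/A)/2$. This is possible because $A\ge1/(2\Lambda)\ge|u|$. The oracle is unbiased, and $\mathbb E|g-u|^r\le\mathbb E(2A)^r\le1$.

The denominators in this block depend only on the magnitudes $A$. Let $\tau=\sum_{t\le T}\mathbb E\rho_t^{-\kappa}$. Given all the magnitudes, the variables $g-u$ are bounded, centered and uncorrelated, so their contribution to $\bar x_t''$ has variance $O(1/n)$. The law of large numbers then shows that, with high probability, $|\bar x_t''|\le2\gamma\eta\tau$ for all $t\le T$.

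Choose $\eta^2=\min\{1/(4\Lambda^2),H/(2\gamma\tau)\}$. With high probability, the cosine then stays above $1/2$. Suppose that we can also arrange, with high probability,

$$F(\boldsymbol x_t')\ge H\qquad\text{for }T/2+1<t\le T. \tag{17}$$

In those rounds, half of the partial derivatives are at least $c_0\eta/2$. Consequently,

$$\mathcal E_T^2\gtrsim\min\{1,\ H/(\gamma\tau)\}. \tag{18}$$

The variant without $\chi$ proves (18) for $H=1$, and hence for all $H\le1$, with no need for (17).

To bound $\tau$, let $n_t=\min\{t,\lceil N/2\rceil\}$. The last $n_t$ terms of the sum in (4) have weights at least $1/2$, so $\rho_t\ge cn_t^{1/q}/\Lambda$. The smallest of their variables $K$ has mean at most $2T/n_t$, so also $\mathbb E\rho_t^{-\kappa}\le C\Lambda n_t^{-\kappa/r}$. Thus $\mathbb E\rho_t^{-\kappa}\le C\Lambda n_t^{-\kappa/s}$. If $q\ge1$, then $\kappa/s\le1$, and summing gives

$$\tau\le C\Lambda^2TM^{-\kappa}. \tag{19}$$

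If $q<1$, the damping is fixed and (19) follows from $\rho_t\ge\varepsilon M$.

By (5), (18) and (19), it remains to achieve (17) once with $H\gtrsim\gamma^2T\Gamma$ and once with $H\gtrsim\gamma TN^{-Q-p}$. When $\kappa<1-r/2$, we also need arbitrarily large $H$.

### C.2 HEIGHT GAINED FROM VARIANCE

We use plateaus in fresh orthogonal directions, an idea from Drori & Shamir (2020).

Let $n=k^2$, with $k$ a power of two. Split $\boldsymbol x'$ into $k$ rows $\boldsymbol x^{(l)}\in\mathbb R^k$, and let $\boldsymbol o_1,\dots,\boldsymbol o_k\in\{\pm1\}^k$ be orthogonal. For $J>0$, take a smooth $\psi\ge0$ with $\psi(0)=0$, $|\psi''|\le1$ and $\psi(x)=cJ^2$ for $|x|\ge J$. Set

$$F(\boldsymbol x')=\frac1k\sum_{l=1}^k\sum_{j=1}^k\psi\big(\boldsymbol o_j^\top\boldsymbol x^{(l)}/k\big).$$

Then $nF$ is nonnegative and has a 1-Lipschitz gradient. This implies $n\|\nabla F\|_2^2\le2F$.

Fix $R\ge1$. Independently in each row and round, add a spike $\pm R\boldsymbol o_j$ to the gradient with probability $R^{-r}$. The sign and the index $j$ are uniform. The noise in each coordinate is centered and has $r$th moment $1$.

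Call a row *good* if no index $j$ repeats and the value of $\rho_t$ computed from its noise alone never exceeds a threshold $\bar\rho$. Choose $J=(1-\beta_1)\gamma R\bar\rho^{-\kappa}$.

By induction, the true gradient in a good row is always zero. Indeed, all its coordinates then share one denominator. A spike moves the coefficient of $\boldsymbol o_j$ from $0$ to absolute value at least $J$, and momentum only moves it farther in the same direction. Each spike in a good row therefore adds $cJ^2/k$ to $F$ permanently. Other rows contribute nonnegatively, and an index repeats in a given row with probability at most $T^2/k$.

*Choice $R=1$.* We can take $\bar\rho=CN^{1/q}$. This gives (17) with $H=c\gamma^2TN^{-2p}$.

*Choice $R\ge S$.* Now $R^{-r}\le1/N$ and $\rho_0\le CR$. If $I_j$ indicates a spike in round $j$, then

$$\mathbb E\exp\Big(\sum_{j\le t}\beta_2^{t-j}I_j\Big)\le\exp(2NR^{-r})\le\exp(2).$$

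By Markov's inequality and a union bound, these sums stay below $3+\log(4T)$ with probability at least $3/4$, even given a spike in a specified round. Take $\bar\rho=C\Lambda^{1/q}R$. The expected number of spikes in a row up to round $T/2$, counted only if the row is good, is then at least $cTR^{-r}$. These counts are bounded and independent across rows. Chebyshev's inequality gives (17) with

$$H=cTR^{-r}J^2\gtrsim\gamma^2TR^{2-2\kappa-r}. \tag{20}$$

The better of $R=1$ and $R=S$ gives $H\gtrsim\gamma^2T\Gamma$. If $\kappa<1-r/2$, then (20) is unbounded in $R$, which proves the last assertion of Theorem 2.

### C.3 HEIGHT GAINED FROM BIAS

We now use skewed two-point noise, as in Reddi et al. (2018).

For $R\ge1$, put $\pi=R^{-r}/4$ and $\delta=\pi R/(1-\pi)\le1/3$. In each round, each coordinate of $\boldsymbol x'$ receives independent additive noise equal to $R$ with probability $\pi$ and to $-\delta$ otherwise. This noise is centered and has $r$th moment at most $1$.

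Take $F=\mu\bar x'$, where $0<\mu\le\delta/2$ is chosen below. For small $c_0$, the common partial derivative of (16) in this block lies in $[0,\mu]$.

Group the coordinates of both blocks by their histories of random outcomes, of which there are finitely many. The position of a group and the probabilities of its next outcomes are continuous functions of the block averages so far. By induction on $t$ and the law of large numbers, the group frequencies and block averages converge in probability to deterministic limits. The limit of $\bar x_t'$ is thus the expected position in a scalar run with independent gradients $g_t=u_t+\xi_t$, where the $u_t\in[0,\mu]$ are deterministic. We analyze this run.

Either $|g_t|\in[\delta/2,\delta]$ or $g_t\in[R,2R]$. With

$$P_t=\rho_0+\delta\min\{t,N\}^{1/q},$$

we always have $\rho_t\ge cP_t$. Changing $\xi_j$ from $-\delta$ to $R$ cannot decrease $\rho_t$, so $\mathbb E[\xi_j\rho_t^{-\kappa}]\le0$ for all $j\le t$. For $j=t$, this change increases $\rho_t^q$ by at least $cR^q$. Therefore, if

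$$\Pr(b_t\le CP_t)\ge1/2\qquad\text{for all }t, \tag{21}$$

then

$$\mathbb E z_t\le P_t^{-\kappa}\big(C\mu-c\delta\min\{1,(R/P_T)^q\}\big).$$

Choose $\mu=c_1\delta\min\{1,(R/P_T)^q\}$ with $c_1$ small. Then $\mathbb Ez_t\le-\mu P_T^{-\kappa}$ for every $t$, so (17) holds with

$$H=c\gamma T\mu^2P_T^{-\kappa}. \tag{22}$$

*Fixed damping, $q<r-1$.* Take $R=1$. The gradients are bounded and $P_t$ has order $N^{1/q}$, so (21) holds and $\mu\ge c/N$. Thus $H\gtrsim\gamma TN^{-2-p}$. Here $Q=2$, as required.

*All other cases.* Take $R=C_2\Lambda S$ with $C_2$ large, so that $\pi\le1/(4C_2\Lambda N)$. With probability at least $1/2$, no spike occurs in the $\lceil C_2\Lambda N\rceil$ rounds before $t$. Older spikes contribute at most $(2R)^qN\exp(-C_2\Lambda)\le\rho_0^q$ to $b_t^q$. This proves (21). Also $c\Lambda^{-1}S^{1-r}\le\delta\le S^{1-r}$.

With fixed damping, $P_T\le CN^{1/q}\le CR$, so (22) gives

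$$H\gtrsim\gamma TS^{2-2r}N^{-p}=\gamma TN^{-Q-p}.$$

With vanishing damping, $P_T\le2N^{1/q-a}\le2S$ because $q\ge1$, so

$$H\gtrsim\gamma TN^{-2a}N^{\kappa a-p}=\gamma TN^{-Q-p}.$$

This proves Theorem 2. □

## D PROOF OF THEOREM 3

Define $\rho_t^q=N(\hat v_t+\varepsilon^q)$. Both maximum rules depend only on gradient magnitudes, and both satisfy

$$\rho_0^q+\max_{j\le t}|g_j|^q\le\rho_t^q\le\rho_0^q+\sum_{j\le t}|g_j|^q.$$

Put $R=\max\{\rho_0,T^{1/r}\}$. The derivation of (18) is unchanged. The left inequality gives

$$\tau\le\min\Big\{T\rho_0^{-\kappa},\ C\Lambda\sum_{t\le T}t^{-\kappa/r}\Big\}\le C\Lambda TR^{-\kappa}.$$

In Section C.2, use spikes of size $R$ and replace the discounted spike count by the total count. Since $R^{-r}\le1/T$, the same exponential bound holds. The right inequality allows $\bar\rho=C\Lambda^{1/q}R$, so (20) holds as well.

Apply (18) with this height and with $H=1$:

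$$\mathcal E_T^2\gtrsim\min\Big\{1,\ \frac{R^\kappa}{\gamma T}+\gamma R^{2-\kappa-r}\Big\}\ge\min\Big\{1,\ \frac{R^{1-r/2}}{\sqrt T}\Big\}\ge T^{1/r-1}.$$

No constant in this argument depends on $\varepsilon$ or $\beta_2$. □
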